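# A Short Proof of Logarithmic Regret for Unconstrained Submodular Maximization Stochastic Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Gaillard, Rahier and Arbel (2025) state that their algorithm DG-ETC has $1/2$-approximate pseudo-regret $O(\min\{H_f\log(dT),\,dT^{2/3}\log(dT)^{1/3}\})$, where $H_f$ measures the hardness of the reward function. We give a short argument for bounds of this form: the slack in the Double-Greedy inequality, collected over $T$ rounds, repays even the longest exploration. We also show by a counterexample that the statement is false as printed, and we repair it in two ways. It holds for DG-ETC, with a doubled confidence margin, when the hardness is evaluated at the averaged gains that the algorithm estimates. It holds with the original $H_f$, in expectation and with high probability, for other Double-Greedy algorithms.

## 1 Introduction

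### 1.1 Context and problem formulation

Logarithmic regret is usually proved by showing that exploration stops early. When the benchmark is half of the optimum, later rounds can have negative regret, and this allows a shorter route.

**Problem formulation and assumptions.** Let $f:2^{[d]}\to[0,c]$ be submodular, with maximizer $A^*$. In round $t\in[T]$, the player picks $A_t\subseteq[d]$ and observes $f(A_t)+\eta_t$. Given the past and the draw of $A_t$, the noise $\eta_t$ is centered and $\sigma^2$-sub-Gaussian. Write

$$L=\log(dT),\qquad m=T^{2/3}L^{1/3},\qquad N=\lceil m\rceil,\qquad v^2=2\sigma^2+c^2 .$$

We take $T\ge2$, a confidence parameter $\delta\in(0,1]$, and the horizon condition $dm\le T/2$ of Zhou et al. (2025). Then $m^3=T^2L$, $1\le m\le T/2$, $N\le 2m$ and $dN\le T$.

**$1/2$-Approximate pseudo-regret.** The quantity to bound is

$$R_T=\sum_{t=1}^T\Big[\tfrac12f(A^*)-f(A_t)\Big].$$

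The main theorem of Zhou et al. (2025, Theorem 2) asserts that DG-ETC satisfies

$$R_T\le C\min\{H_fL,\ dm\}\tag{1}$$

with probability at least $1-10\delta/T$ and in expectation, with $C$ independent of $d$, $T$ and $\delta$. The algorithm and $H_f$ are recalled in Sections 3 and 4.

### 1.2 Contributions

We do not prove (1) literally, because it is false. DG-ETC estimates marginal gains *averaged* over random sets, whereas $H_f$ only involves gains at individual sets, and averaging can cancel them. In Appendix A, $R_T/(H_fL)\to\infty$ with $c,\sigma,\delta$ fixed. The constant also cannot be uniform as $\delta\to0$ (Remark 3). We prove two repaired statements.

- **Keeping the algorithm.** Theorem 1 gives (1) for DG-ETC, with its margin doubled and the hardness taken over averaged gains. The proof (Sections 5.1–5.3) uses one telescoping identity, two Lipschitz bounds and Hoeffding's inequality. It dispenses with the original bound on the exploration time, its five-zone case analysis, its itemwise control of the exploitation rounds, and its self-normalized martingale inequality.
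- **Keeping the hardness.** Theorem 2 gives (1) with the original $H_f$. In expectation, a few more lines show that the older, fixed-length algorithm RGL already achieves it. The high-probability version needs a restarted algorithm and an additional argument (Appendix B).

### 1.3 Related works

**Unconstrained submodular maximization (USM).** Double-Greedy and its fractional version are due to Buchbinder et al. (2012), and Lemma 1 below is their argument. The quadratic slack in their inequality is used by Li et al. (2020) and by Ene and Nguyen (2027). The latter, like Quinn and Aggarwal (2026), work with a version of the inequality along straight segments.

**Online USM.** Roughgarden and Wang (2018) and Harvey et al. (2020) treat full-information feedback through itemwise games. For stochastic bandit feedback, Fourati et al. (2023) introduce RGL and prove a problem-free bound. Lemma 2 is their robustness estimate with the slack retained. Zhou et al. (2025) introduce DG-ETC, the hardness, and the idea of using negative losses to absorb estimation errors.

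**Regret against a lowered benchmark.** The closest mechanism to ours is in Quinn and Aggarwal (2026, Corollary 4.6), where a run with $T^{2/3}$ regret at one factor has bounded regret at each smaller factor. Here the factor stays at $1/2$ and the margin comes from the instance.

## 2 Preliminary

### 2.1 Submodularity

A *sample of* $p\in[0,1]^d$ is a set containing each item $i$ independently with probability $p_i$. Its expected value $F(p)$ is the multilinear extension of $f$. The derivative $\partial_iF$ does not depend on coordinate $i$, and by submodularity it is nonincreasing in the others. Define the gains

$$\alpha_i(p)=\partial_iF(p_{<i},0,\dots,0),\qquad \beta_i(p)=-\partial_iF(p_{<i},1,\dots,1).$$

They depend only on $p_{<i}=(p_1,\dots,p_{i-1})$. For every $z\in[0,1]^d$,

$$-\beta_i(p)\le\partial_iF(p_{<i},z_{\ge i})\le\alpha_i(p).\tag{2}$$

In particular $\alpha_i(p)+\beta_i(p)\ge0$.

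### 2.2 Double-Greedy for USM

For gains $a,b\in\mathbb R$ and a probability $x\in[0,1]$, the losses of Zhou et al. are

$$\ell^+(a,b,x)=(1-x)a-\tfrac12\big(xa+(1-x)b\big),\qquad \ell^-(a,b,x)=xb-\tfrac12\big(xa+(1-x)b\big),$$

and $\ell=\max\{\ell^+,\ell^-\}$. With $a_+=\max\{a,0\}$, the Double-Greedy probability and its gap are

$$\rho(a,b)=\frac{a_+}{a_++b_+},\qquad \Delta(a,b)=\frac{(a_+-b_+)^2}{a_++b_+}.$$

We set $\rho=1$ and $\Delta=0$ when $a,b\le0$. Substitution gives

$$\ell\big(a,b,\rho(a,b)\big)=-\tfrac12\Delta(a,b)\qquad\text{if }\max\{a,b\}>0\text{ or }a=b=0.\tag{3}$$

## 3 Full-bandit feedback algorithms

### 3.1 Algorithms presentation

A *block for item $i$ at $p$* takes four rounds. It draws a sample $X\subseteq[i-1]$ of $p_{<i}$, sets $Y=X\cup\{i,\dots,d\}$, and plays $X$, $X\cup\{i\}$, $Y$ and $Y\setminus\{i\}$. The second reward minus the first estimates $\alpha_i(p)$, and the fourth minus the third estimates $\beta_i(p)$. Let $\hat\alpha_i,\hat\beta_i$ be the averages of these differences over the blocks played for item $i$.

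**DG-ETC.** The confidence parameter of Zhou et al. is

$$g=v\sqrt{2\log(d^2T^2/\delta)}\,\Big(1+2\sqrt{L/T}+\tfrac{9c}{v}(L/T)^{1/3}\Big).$$

For $i=1,\dots,d$, play blocks for item $i$ at $p$. After the $\tau$-th block:

1. If $\min_x\ell(\hat\alpha_i,\hat\beta_i,x)\le-2g/\sqrt\tau$, let $p_i$ be a minimizer and go to the next item.
2. Otherwise, if $\tau=N$, let $p_i=\rho(\hat\alpha_i,\hat\beta_i)$ and go to the next item.

Every remaining round plays a fresh sample of $p$.

**Remark 1.** The original test has $g$ in place of $2g$. Since $g$ is homogeneous in $(c,\sigma)$, our version is the original code run with the valid bounds $2c$ and $2\sigma$. We enlarge the margin because errors of size $e$ in the gains can move $\ell$ by $3e/2$, while the original analysis budgets about $e$. We claim no upper bound for the undoubled margin. The counterexample covers both versions.

**Passes and RGL.** A *pass* with parameters $(n,\lambda)$ builds $x\in[0,1]^d$. For $i=1,\dots,d$:

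1. Play $n$ blocks for item $i$ at $x$. Set $p_i=\rho(\hat\alpha_i,\hat\beta_i)$ and $w_i=(\hat\alpha_i)_++(\hat\beta_i)_+$.
2. Take the largest $\theta_i\in[0,1]$ such that $\sum_{j\le i}\theta_j^2w_j^2\le\lambda^2$.
3. Draw $K_i\sim\mathrm{Bernoulli}(p_i)$ and set $x_i=p_i+\theta_i(K_i-p_i)$.

For $\lambda=\infty$ we have $x_i=K_i$, so the output is a set. Committing to this set is RGL, which we run with $n=N$.

**Restarted Double-Greedy.** Run $J$ passes, each with fresh estimates. Then run UCB (Auer et al., 2002) on the $J$ outputs, where pulling an output means playing a fresh sample of it. Appendix B sets the parameters, using only $d,T,c,\sigma$ and the confidence level.

### 3.2 Repaying the exploration: the key idea

We charge every item the worst-case cost $O(m)$ and credit it with a multiple of $T\Delta$, where $\Delta$ is its gap. Both regimes of (1) then follow from one inequality. For $u\ge1$ and $\Delta\ge0$,

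$$(um-T\Delta)_+\le u^3\min\{L/\Delta^2,\ m\}.\tag{4}$$

Indeed, the left side is at most $um$, and it vanishes unless $T\Delta<um$. In that case $L/\Delta^2>T^2L/(um)^2=m/u^2$.

## 4 Theoretical guarantees

### 4.1 Double-Greedy hardness

**Definition 1.** The gap and the averaged gap of item $i$ are

$$\Delta_{f,i}=\min_{p\in\{0,1\}^d}\Delta\big(\alpha_i(p),\beta_i(p)\big),\qquad \bar\Delta_{f,i}=\min_{p\in[0,1]^d}\Delta\big(\alpha_i(p),\beta_i(p)\big).$$

Put $h_{f,i}=\Delta_{f,i}^{-2}$ and $H_f=\sum_ih_{f,i}$, with $1/0=\infty$. Define $\bar h_{f,i}$ and $\bar H_f$ in the same way from $\bar\Delta_{f,i}$.

The quantity $H_f$ is the DG-hardness of Zhou et al.

**Example.** Suppose $f$ is nondecreasing or nonincreasing in each item separately, as in the worked example of Zhou et al. Then $\Delta(\alpha_i,\beta_i)$ equals $\alpha_i$ throughout the cube or $\beta_i$ throughout the cube. A multilinear function is minimized at a vertex, so $\bar H_f=H_f$.

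### 4.2 Regret upper bounds

**Theorem 1.** *With probability at least $1-5\delta/T$, DG-ETC as given in Section 3.1 satisfies*

$$R_T\le\sum_{i=1}^d\Big(\frac{7g}{\sqrt L}\,m-\frac{T}{28}\bar\Delta_{f,i}\Big)\le C_1\sum_{i=1}^d\min\{\bar h_{f,i}L,\ m\}\le C_1\min\{\bar H_fL,\ dm\},$$

*where $C_1=(1+196g/\sqrt L)^3$. If $\delta\ge(dT)^{-k}$ for a fixed $k\ge0$, then $C_1$ is bounded in terms of $c,\sigma,k$ alone, and the last two bounds hold for $\mathbb E[R_T]$ with another such constant.*

**Theorem 2.** *Let $\mathcal B=\sum_i\min\{h_{f,i}L,\ m\}$, so that $\mathcal B\le\min\{H_fL,\ dm\}$.*

*(i) RGL satisfies $\mathbb E[R_T]\le C_2\mathcal B$, where $C_2$ depends only on $c,\sigma$.*

*(ii) If $\delta\ge(dT)^{-k}$, Restarted Double-Greedy satisfies $R_T\le C_3\mathcal B$ with probability at least $1-3\delta/T$, and $\mathbb E[R_T]\le C_3\mathcal B$. Here $C_3$ depends only on $c,\sigma,k$.*

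**Remark 2.** No averaging occurs for the first item, so $\bar\Delta_{f,1}=\Delta_{f,1}$. Keeping only this gap in Theorem 1 and applying (4) gives $R_T\le C_1d^3h_{f,1}L$. Thus DG-ETC retains a logarithmic bound on every fixed instance with $H_f<\infty$.

**Remark 3.** Some dependence on $\delta$ is necessary. Take $d=2$, $f(S)=\mathbf 1\{1\in S\}+\mathbf 1\{2\notin S\}$ and Gaussian noise. Fix $T$ and let $\delta\to0$, so that $g\to\infty$. With probability bounded away from zero, both items use $N$ blocks and all four final estimates have the wrong sign. DG-ETC then commits to $\{2\}$, and $R_T\ge T-16N$.

## 5 Analysis

**Outline of the proof.** We bound the shortfall of the final vector by a sum of itemwise losses (Section 5.1) and control the estimates (Section 5.2). We then show that each item keeps a fixed fraction of its gap, however its exploration ends (Section 5.3).

**Template bound.** If exploration would overrun the horizon, we let it finish on fictitious noiseless rounds that do not count in $R_T$. The final vector $p$ is then always defined, and

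$$R_T=\frac T2\big(f(A^*)-2F(p)\big)+\sum_{t=1}^T\big(F(p)-f(A_t)\big).\tag{5}$$

### 5.1 Double-Greedy breakdown

Let $s_i=+$ if $i\in A^*$, and $s_i=-$ otherwise.

**Lemma 1.** *For every $p\in[0,1]^d$,*

$$f(A^*)-2F(p)\le\sum_i\ell^{s_i}\big(\alpha_i(p),\beta_i(p),p_i\big).$$

*Proof.* Changing $z$ into $p$ one coordinate at a time gives

$$F(p)-F(z)=\sum_i(p_i-z_i)\,\partial_iF(p_{<i},z_{\ge i}).$$

Average the cases $z=\mathbf 0$ and $z=\mathbf 1$ and use $f\ge0$. Then take $z=\mathbf 1_{A^*}$ and use (2). This yields

$$F(p)\ge\tfrac12\sum_i\big(p_i\alpha_i+(1-p_i)\beta_i\big),\qquad f(A^*)-F(p)\le\sum_{i\in A^*}(1-p_i)\alpha_i+\sum_{i\notin A^*}p_i\beta_i .$$

Subtract the first inequality from the second. ∎

**Lemma 2.** *In the sup norm on $(a,b)$, the function $\ell$ is $\frac32$-Lipschitz and $\Delta$ is $4$-Lipschitz. If $a+b\ge0$ and $|\hat a-a|,|\hat b-b|\le e$, then*

$$\ell\big(a,b,\rho(\hat a,\hat b)\big)\le4e-\tfrac12\Delta(a,b).$$

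*Proof.* In $\ell=\max\{(1-x)a,xb\}-\frac12(xa+(1-x)b)$, the two terms have Lipschitz constants $1$ and $\frac12$. For $a,b>0$, the gradient of $\Delta$ is $(2t-t^2,-2t-t^2)$ with $t=\frac{a-b}{a+b}$, and its $1$-norm is $4|t|\le4$. The Lipschitz bound extends to $\mathbb R^2$ by continuity and by taking positive parts.

If $\max\{\hat a,\hat b\}>0$, apply (3) at $(\hat a,\hat b)$ and move to $(a,b)$, at a cost of $\frac32e+2e$. Otherwise $a,b\le e$, and $a+b\ge0$ forces $|a|,|b|\le e$. Then $\Delta(a,b)\le e$ and $\ell(a,b,x)\le\frac32e$ for every $x$. ∎

### 5.2 High-probability estimates

Each difference observed in a block is a random marginal gain in $[-c,c]$, plus one noise term, minus another. By Hoeffding's lemma and successive conditioning, its deviation from $\alpha_i(p)$ or $\beta_i(p)$ is $v^2$-sub-Gaussian given the earlier blocks.

Set these deviations to zero once the item is finished. By the Azuma–Hoeffding inequality, the sum of the first $\tau$ of them exceeds $g\sqrt\tau$ in absolute value with probability at most $2\exp(-g^2/(2v^2))\le2\delta/T^2$. There are $2dN\le2T$ such sums. Let $\tau_i$ be the number of blocks used for item $i$. With probability at least $1-4\delta/T$, the final estimates therefore satisfy

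$$|\hat\alpha_i-\alpha_i(p)|,\ |\hat\beta_i-\beta_i(p)|\le g/\sqrt{\tau_i}\qquad\text{for all }i.\tag{6}$$

### 5.3 Sufficient slack: proof of Theorem 1

Assume (6) and let $\varepsilon=g/\sqrt m$. Fix $i$, and write $(a,b)=(\alpha_i(p),\beta_i(p))$, $e=g/\sqrt{\tau_i}$ and $\ell_i=\ell(a,b,p_i)$. We claim that

$$\ell_i\le4\varepsilon-\Delta(a,b)/14.\tag{7}$$

If rule 2 ended the item, then $e\le\varepsilon$ and Lemma 2 gives (7).

If rule 1 ended it, the estimated loss at $p_i$ is at most $-2e$. It is also at most the estimated loss at $\rho(a,b)$. By the Lipschitz bound and (3), these two facts give

$$\ell_i\le-\tfrac12e\qquad\text{and}\qquad \ell_i\le3e-\tfrac12\Delta(a,b).$$

Six times the first inequality plus the second reads $7\ell_i\le-\frac12\Delta(a,b)$, which proves (7). The stopping time has canceled, so we never need to estimate it.

**Template bound.** By Lemma 1 and (7), the first term of (5) is at most $\sum_i(2T\varepsilon-T\bar\Delta_{f,i}/28)$.

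For the second term, note that $T\varepsilon=gm/\sqrt L\ge2cm$. There are at most $8dm$ exploration rounds, so they contribute at most $8cdm\le4dT\varepsilon$. Given the exploration, the other rounds play independent samples of $p$. By Hoeffding's inequality, with probability at least $1-\delta/T$ they contribute at most

$$c\sqrt{T\log(T/\delta)/2}\le g\sqrt T/2\le T\varepsilon/2 .$$

Adding the three contributions gives $R_T\le\sum_i(7T\varepsilon-T\bar\Delta_{f,i}/28)$, the first bound of the theorem. The others follow from (4) with $u=1+196g/\sqrt L$.

If $\delta\ge(dT)^{-k}$, then $g/\sqrt L\le12v\sqrt{2(2+k)}$, since $L\le T$ and $c\le v$. Finally, $R_T\le cT/2$ always, so the failure event adds at most $5c/2$ to the expectation. The constant absorbs this: every gap is at most $c$, so each minimum in the bound is at least $\min\{c^{-2}\log2,1\}$. ∎

### 5.4 The original hardness: proof of Theorem 2(i)

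In a pass, let $e_i$ be the larger of the two estimation errors for item $i$. By the sub-Gaussian property in Section 5.2, $\mathbb E e_i\le2v/\sqrt n$.

RGL outputs a vertex $x$, at which the gaps are at least $\Delta_{f,i}$. Since $\ell^{s_i}$ is affine in its last argument, we may replace $x_i=K_i$ there by its conditional mean $p_i$ when taking expectations. Lemmas 1 and 2 give

$$\mathbb E\big[f(A^*)-2F(x)\big]\le\sum_i\Big(\frac{8v}{\sqrt m}-\frac12\Delta_{f,i}\Big).$$

Apply (5) with $x$ in place of $p$. Its second term is at most $8cdm$, and $T/\sqrt m=m/\sqrt L\le2m$. Hence

$$\mathbb E[R_T]\le\sum_i\big(8(c+v)m-T\Delta_{f,i}/4\big),$$

and (4) concludes. ∎

## 6 Concluding remarks

The logarithmic bound comes from the slack of Double-Greedy, and adaptive stopping is not needed to obtain it. The relevant hardness depends on how the algorithm randomizes. Redrawing the coins in every round gives concentration but averages the gaps. Drawing them once preserves the gaps but gives a bound in expectation. The restarted algorithm obtains both properties, with large constants that we have not tried to reduce.

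## References

- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *FOCS*, 2012.
- A. Ene and H. L. Nguyen. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924, 2027.
- F. Fourati, V. Aggarwal, C. J. Quinn and M.-S. Alouini. Randomized greedy learning for non-monotone stochastic submodular maximization under full-bandit feedback. *AISTATS*, 2023.
- N. Harvey, C. Liaw and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*, 2020.
- W. Li, P. Liu and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.
- C. J. Quinn and V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
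- T. Roughgarden and J. R. Wang. An optimal learning algorithm for online unconstrained submodular maximization. *COLT*, 2018.
- J. Zhou, P. Gaillard, T. Rahier and J. Arbel. Logarithmic regret for unconstrained submodular maximization stochastic bandit. *ALT*, PMLR 272:1361–1385, 2025. arXiv:2410.08578.

## Appendix A. Counterexample to the printed statement

The step that fails is the sufficient-exploration proposition of Zhou et al. (2025, Section 5.3). It bounds a threshold computed at averaged gains by $h_{f,i}$.

**Proposition 1.** *Fix $c=4$, $\sigma>0$ and $\delta\in(0,1]$. For large $n$, there is a noiseless instance with $d=n+3$, $T=n^5$ and $H_fL=O(n^4\log n)$ on which DG-ETC has $R_T\ge n^{13/3}/2$, both in expectation and with probability tending to one. This holds with either $g$ or $2g$ in the test.*

*Proof.* Let $q=\frac12+\frac1n$ and $\psi(x,y)=q(x+y)-xy$. For a set $S$, let $x,z,z'$ be the indicators of items $1,n+2,n+3$. Call items $2,\dots,n+1$ *leaves*, and let $y$ be the fraction of leaves in $S$. Define

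$$f(S)=\psi(x,y)+3\psi(z,z').$$

All mixed second differences are nonpositive, so $f$ is submodular. The corner values of $\psi$ are $0,q,q,2/n$, so $f$ is nonmonotone and $0\le f\le f(A^*)=4q\le4$. Also $4dN=o(T)$, so the horizon condition holds and exploration finishes.

*Hardness.* The gains at vertices are as follows.

| Item | $(\alpha_i,\beta_i)$ | $\Delta_{f,i}$ |
|---|---|---|
| $1$ | $(q,\,1-q)$ | $4/n^2$ |
| each leaf | $(q-x,\,x-q)/n$ | $(1-q)/n$ |
| $n+2$ | $3(q,\,1-q)$ | $12/n^2$ |
| $n+3$ | $3(q-z,\,z-q)$ | $3(1-q)$ |

Thus $H_f=O(n^4)$.

*Exploitation.* The estimates for items $1$ and $n+2$ are exact. For these gains, $\ell^+$ is strictly decreasing, $\ell^-$ is strictly increasing, and they cross at $\rho=q$. Either rule therefore sets $p_1=p_{n+2}=q$. Since $\psi(q,\cdot)\equiv q^2$, we get $F(p)=4q^2$. The total exploitation regret has conditional mean at least $T(2q-4q^2)\ge-4n^4$ and conditional variance at most $4T$.

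*Exploration.* For a leaf, $\hat\beta_i=-\hat\alpha_i$, and $\hat\alpha_i$ averages independent copies of $(q-x)/n$. These have mean zero and range $1/n$. Since $|\ell(\hat\alpha_i,\hat\beta_i,\cdot)|\le\frac32|\hat\alpha_i|$ and $g\ge\frac32$, rule 1 requires $|\hat\alpha_i|\ge1/\sqrt\tau$. By Hoeffding's inequality and a union bound, every leaf uses all $N$ blocks, except with probability at most $2T\exp(-2n^2)$.

Throughout these $4nN$ rounds $z=z'$, so each has regret at least $2q-(q+6/n)\ge\frac14$. Together they cost at least $nm\ge n^{13/3}$. The other three items contribute at least $-24N=o(n^4)$.

Chebyshev's inequality for the exploitation regret now gives the claim in probability. The claim in expectation follows too, since each round has regret at least $-2$ and the exceptional event for the leaves is exponentially unlikely. ∎

## Appendix B. Proof of Theorem 2(ii)

Let $G=\sum_i\Delta_{f,i}$. Each pass uses $n=\lceil(T/m)^2\rceil=\lceil m/L\rceil$ and $\lambda=\mu dm/T$, where the constant $\mu\ge1$ is chosen at the end.

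A pass that rounds every coordinate collects the slack $G$. A pass that exhausts its budget $\lambda^2$ has accumulated either slack or variance, and variance produces a gain with constant probability. The next lemma covers these cases together.

### B.1 One pass

**Lemma 3.** *There is an absolute constant $\kappa>0$ with the following property. If $\mu\ge16v/\kappa^2$, then given any earlier history, with probability at least $\kappa$ the output of a pass satisfies*

$$2F(x)-f(A^*)\ge\kappa\lambda-\lambda\mathbf 1\{G<\lambda\}.$$

*Proof.* Let $\Delta_i=\Delta(\alpha_i(x),\beta_i(x))$, and let $e_i$ be as in Section 5.4. Let $\gamma_i$ be the slope of $-\ell^{s_i}(\hat\alpha_i,\hat\beta_i,\cdot)$, which is $(3\hat\alpha_i-\hat\beta_i)/2$ or $(\hat\alpha_i-3\hat\beta_i)/2$. It is within $2e_i$ of the slope at the true gains. Put

$$M=\sum_i\theta_i\gamma_i(K_i-p_i),\qquad Q=\min\Big\{\lambda,\ \sum_i(\Delta_i+4e_i)+\lambda\mathbf 1\{G<\lambda\}\Big\},\qquad W=M+\frac Q2 .$$

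Apply Lemma 1 to $x$, expand each loss around $p_i$, and use Lemma 2. This gives

$$2F(x)-f(A^*)\ge M+\sum_i\Big(\frac{\Delta_i}2-6e_i\Big)\ge W-8\sum_ie_i-\lambda\mathbf 1\{G<\lambda\}.\tag{8}$$

*Moments.* The sum $M$ is the final value of a martingale, and its terms vanish when $p_i\in\{0,1\}$. Otherwise $\gamma_i$ equals $w_i(4p_i-1)/2$ or $w_i(4p_i-3)/2$, so $|\gamma_i|\le2w_i$. As $\sum_i\theta_i^2w_i^2\le\lambda^2$, Hoeffding's lemma shows that $M$ is $\lambda^2$-sub-Gaussian. Hence $\mathbb EM^2\le\lambda^2$ and $\mathbb EM^4\le16\lambda^4$. Moreover $\mathbb EM^2=\mathbb EV$, where $V=\sum_i\theta_i^2\gamma_i^2p_i(1-p_i)$.

*Variance or slack.* We claim that on every outcome

$$\lambda^2\le162V+9\lambda Q.\tag{9}$$

This is clear if $Q=\lambda$. Otherwise $G\ge\lambda>\sum_i\Delta_i$, so $x$ is not a vertex. Some $\theta_i$ is then below $1$, which forces $\sum_i\theta_i^2w_i^2=\lambda^2$. We bound each term of this sum.

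- If $p_i\in[\frac13,\frac23]$, then $|\gamma_i|\ge w_i/6$ and $p_i(1-p_i)\ge\frac29$. So $\theta_i^2w_i^2$ is at most $162$ times the $i$-th term of $V$.
- Otherwise $w_i/9\le w_i(2p_i-1)^2=\Delta(\hat\alpha_i,\hat\beta_i)\le\Delta_i+4e_i$. So $\theta_i^2w_i^2\le\lambda w_i\le9\lambda(\Delta_i+4e_i)$.

Summing proves (9).

*Anti-concentration.* Let $y=\mathbb E[W_+]/\lambda$. Since $\mathbb EM=0$ and $Q\ge0$, we have $\mathbb EQ\le2y\lambda$ and $\mathbb E|M|=2\mathbb E[M_+]\le2y\lambda$. Hölder's inequality gives

$$\mathbb EM^2\le(\mathbb E|M|)^{2/3}(\mathbb EM^4)^{1/3}\le4y^{2/3}\lambda^2 .$$

Taking expectations in (9) yields $1\le648y^{2/3}+18y$, so $y\ge y_0:=666^{-3/2}$. As $\mathbb EW^2\le3\lambda^2$, the Paley–Zygmund inequality applied to $W_+$ gives $\mathbb P(W\ge y_0\lambda/2)\ge y_0^2/12$. With $\kappa=y_0^2/24$, we obtain $\mathbb P(W\ge2\kappa\lambda)\ge2\kappa$.

Finally, $\mathbb E\sum_ie_i\le2dv/\sqrt n\le2v\lambda/\mu$. By Markov's inequality, $8\sum_ie_i>\kappa\lambda$ has probability at most $\kappa$. The lemma follows from (8). ∎

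### B.2 Selecting a pass

Below, implicit constants depend on $c,\sigma,k$ but not on $\mu$. Take $J=\lceil(k+1)L/\kappa\rceil$. Except with probability $(1-\kappa)^J\le\delta/T$, the output $x^*$ with the largest value of $F$ satisfies the inequality of Lemma 3.

We use (5) with $p=x^*$ and bound its second term in three parts.

*Passes.* They take $4dJn=O(dm)$ rounds, each contributing at most $c$.

*UCB.* The algorithm pulls each output once. It then maximizes the empirical mean plus $r/\sqrt s$, where $s$ is the number of pulls of that output and $r^2=2v^2\log(2JT^2/\delta)=O(L)$. As in Section 5.2, all empirical means stay within these radii except with probability $\delta/T$. On that event, an output chosen after $s\ge1$ pulls has value at least $F(x^*)-2r/\sqrt s$. By Cauchy–Schwarz, the shortfalls in $F$ sum to at most $cJ+4r\sqrt{JT}=O(L\sqrt T)$.

*Sampling.* By Azuma–Hoeffding, replacing the values of $F$ by those of the sets actually played adds $O(\sqrt{TL})$, except with probability $\delta/T$.

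Since $d\le T$, we have $L\le2\log T$ and thus $L\sqrt T=O(m)$. The second term of (5) is therefore at most $C_0dm$, with $C_0$ independent of $\mu$. Choose $\mu=\max\{1,\,16v/\kappa^2,\,2C_0/\kappa\}$. As $T\lambda=\mu dm$, with probability at least $1-3\delta/T$,

$$R_T\le\Big(C_0-\frac{\kappa\mu}2\Big)dm+\frac{\mu dm}2\,\mathbf 1\{TG<\mu dm\}\le\sum_i\big(2\mu m-T\Delta_{f,i}\big)_+\le8\mu^3\mathcal B,$$

where the last step is (4). The bound in expectation follows as at the end of Section 5.3. ∎
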